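# A DYNAMIC CONSTANT-FACTOR APPROXIMATION ALGORITHM FOR $W_\infty$ OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $(X,\mathsf d)$ be an arbitrary metric space with at most $n$ points and spread $\Delta$. Let $A,B$ be multisets of at most $n$ points of $X$ that change by insertions and deletions. For every constant $\varepsilon>0$, we give a Las Vegas algorithm that preprocesses $X$ and then maintains a constant-factor approximation of the $W_\infty$-distance between $A$ and $B$ in $O(n^\varepsilon\log\Delta)$ amortized time per update. The previous way to obtain a constant factor was to recompute the distance in roughly $n^{1+\varepsilon}$ time. The same data structure maintains a constant-factor approximation of the maximum $s$–$t$ flow value in a fully dynamic undirected graph with $m$ unit-capacity edges, in $O(m^\varepsilon)$ amortized time per update. Earlier algorithms with this update time lose a polylogarithmic factor. Our main tool is a vertex sparsifier that loses only a constant factor and can be built and repaired quickly.

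## 1 INTRODUCTION

Let $(X,\mathsf d)$ be a finite metric space, and let $\mu$ and $\nu$ be the uniform distributions on two multisets $A,B$ of points of $X$ with $|A|=|B|$. For $p\in[1,\infty)$,

$$W_p(\mu,\nu):=\min_{\mathcal M}\Big(\frac1{|A|}\sum_{(a,b)\in\mathcal M}\mathsf d(a,b)^p\Big)^{1/p},\qquad W_\infty(\mu,\nu):=\min_{\mathcal M}\max_{(a,b)\in\mathcal M}\mathsf d(a,b),$$

where $\mathcal M$ ranges over the perfect matchings of $A$ and $B$. In the *dynamic* problem, $X$ is known in advance and $A,B$ start empty. An *update* inserts one point into each multiset or deletes one point from each. We assume that $|X|,|A|\le n$ at all times, and that all nonzero distances lie in $[1,\Delta]$, where $\Delta\ge2$.

Static algorithms are well developed. Exact distances can be computed in almost quadratic time by minimum-cost flow (Chen et al. (2022)). Lahn et al. (2025) gave a combinatorial $O(\log n)$-approximation for finite $p$, and Agarwal et al. (2026) obtained a constant factor for every $p$, including $p=\infty$. The latter paper also considers a query model in which $X$ is preprocessed once. In that model it computes an $O(1/\varepsilon)$-approximation in roughly $n^{1+\varepsilon}$ time per pair of distributions. Andoni et al. (2026) obtain related bounds from nearest-neighbor data structures.

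These algorithms start from scratch even if only one point has moved. Faster updates are known for $p=1$. The tree embedding of Charikar (2002) gives a dynamic $O(\log n)$-approximation, and Goranci et al. (2025) give a constant factor with $O(n^\varepsilon)$ update time in the plane. For $p=\infty$, we know of no constant-factor algorithm with sublinear update time, even in the plane.

One difficulty is that a good matching cannot be stored explicitly. Take $A=\{0,\dots,n-1\}$ and $B=\{1,\dots,n\}$ on a line. Two updates exchange the roles of $0$ and $n$ and reverse the net flow across every unit interval. Any $C$-approximate $W_\infty$ matching must then change $\Omega(n/C)$ edges. We therefore maintain the value of the distance.

**Our results.** We show that the query time of Agarwal et al. (2026) can be divided by $n$ when the distributions change one point at a time.

**Theorem 1.1.** *Let $\varepsilon>0$ be a constant. After polynomial-time preprocessing of an arbitrary metric space $X$, a $2^{\mathrm{poly}(1/\varepsilon)}$-approximation of $W_\infty(\mu,\nu)$ can be maintained in $O(n^\varepsilon\log\Delta)$ expected amortized time per update. The approximation guarantee always holds, and the time bound holds against an adaptive adversary.*

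We prove Theorem 1.1 by solving a routing problem on hypergraphs. On ordinary graphs, this problem is undirected maximum flow.

**Theorem 1.2.** *Let $\varepsilon>0$ be a constant. Let $G$ be an undirected unit-capacity multigraph with fixed vertices $s,t$ that undergoes edge insertions and deletions and never has more than $m$ edges. After $O(m^{1+\varepsilon})$ expected preprocessing time, a $2^{\mathrm{poly}(1/\varepsilon)}$-approximation of the maximum $s$–$t$ flow value can be maintained in $O(m^\varepsilon)$ expected amortized time per update, against an adaptive adversary.*

To our knowledge, this is the first constant factor with such an update time. Chen et al. (2020) obtain a nearly logarithmic factor in $\tilde O(m^{2/3})$ time. Goranci et al. (2021) obtain a subpolynomial factor in subpolynomial time, and Goranci et al. (2026) obtain a polylogarithmic factor in $O(m^\varepsilon)$ time. Those structures answer queries for arbitrary pairs of vertices, and some allow capacities. Theorem 1.2 does neither.

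The other endpoint, $p=1$, is much easier and is treated in Appendix A.

**Theorem 1.3.** *In the setting of Theorem 1.1, a $2^{\mathrm{poly}(1/\varepsilon)}$-approximation of $W_1(\mu,\nu)$ can be maintained deterministically in $O(n^\varepsilon\log^{O(1)}\Delta)$ amortized time per update.*

Since $n^{-1/p}W_\infty\le W_p\le W_\infty$, Theorem 1.1 also covers $p=\Omega(\log n)$. We do not obtain a constant factor for the intermediate values of $p$. The constants are large, and we make no claim of practicality.

**Technique.** Suppose any demand between the boundary edges of a cluster can be routed inside it with constant congestion. Then contracting the cluster changes flow values by only a constant factor (Chuzhoy (2012)). Certifying this property, however, is a sparsest-cut problem, and the multicommodity-flow test of Leighton & Rao (1999) loses a logarithmic factor.

Our main observation is that this loss can be moved from the quality of the clusters to the number of boundary edges. We run the test with constant congestion and split the cluster whenever it fails. We choose the split by multi-level sampling, so that it cuts many edges only where it produces very small parts. If a boundary edge of a cluster of size $M$ is given weight $M^\delta$, the total weight never increases. Hence the number of boundary edges grows by only a small polynomial factor. We can afford this because the data structure has a constant number of levels.

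A general metric adds a second difficulty: a point belongs to many clusters, all of which compete for its single unit of capacity. We show that a boundary point needs to be attached only through one cluster that contains a whole ball around it.

**Results used.** Besides standard constructions cited where they occur, we use two algorithms.

- **(F)** Maximum flows and minimum-cost flows in directed graphs with $m$ arcs and integer data bounded by $C$ can be computed deterministically in $m^{1+o(1)}\log^{O(1)}C$ time (Chen et al. (2022); van den Brand et al. (2023)).
- **(O)** For every constant $\delta>0$, there is a deterministic data structure for an undirected $m$-vertex graph with polynomially bounded positive integer lengths. It supports edge insertions, edge deletions and $2^{\mathrm{poly}(1/\delta)}$-approximate distance queries in $O(m^\delta)$ time each. It reports a correspondingly short path in $O(m^\delta)$ time per edge (Haeupler et al. (2024)).

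## 2 CLUSTERS AND RELAY NETWORKS

In this section we reduce the approximation of $W_\infty$ to a routing problem.

**Parameters.** Let $N=4n$, and let $L\ge4$ be an integer, which will be $\Theta(1/\varepsilon)$. Set $k=\lceil N^{1/L}\rceil$ and $\delta=c/L^2$, where $c>0$ is a small absolute constant. From now on, $O(\cdot)$ may hide factors $2^{\mathrm{poly}(L)}$, except that constants hidden in exponents are absolute. We may assume that $N$ exceeds any given function of $L$.

**Relay networks.** A *relay network* consists of hubs, relays, sources and sinks. A *relay* is a set of at most $D:=\lfloor N^\delta\rfloor$ hubs, one or two of which are its *homes*. Parallel relays are allowed. Each source and each sink sits at a hub. The *size* of the network is the number of relays, sources and sinks, and an update inserts or deletes one of them.

A *walk* from hub $u$ to hub $v$ is a sequence of relays in which consecutive relays intersect, the first contains $u$, and the last contains $v$. Two relays are *adjacent* if each contains a home of the other. A *chain* is a walk in which consecutive relays are adjacent, $u$ is a home of the first relay, and $v$ is a home of the last. The empty sequence is both a walk and a chain from $u$ to $u$.

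For a set $S$ of hubs, let $\mathrm{ex}(S)$ be the number of sources minus the number of sinks in $S$. Let $\partial(S)$ be the number of relays with hubs both inside and outside $S$. The network is

- *routable* if its sources and sinks can be perfectly paired by relay-disjoint chains;
- *$\kappa$-feasible* if $|\mathrm{ex}(S)|\le\kappa\,\partial(S)$ for every $S$.

**The network of a threshold.** Fix $r\ge1$, and put $q=\lceil2/\delta\rceil$ and $R=4qr$. The sparse cover of Awerbuch & Peleg (1990) is a family of subsets of $X$, called *clusters*, that is computable in polynomial time and has three properties:

- every cluster has diameter at most $R$;
- every ball of radius $r$ lies in some cluster;
- every point lies in at most $2qn^{1/q}\le D$ clusters.

The hubs of the network $I_r$ are these clusters. Each point $x$ of $A$ or $B$ contributes a relay consisting of the clusters that contain $x$. Its home is a fixed cluster containing the ball of radius $r$ around $x$. At this home we place a source if $x$ is a point of $A$, and a sink if it is a point of $B$.

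We also need to know that $A$ and $B$ have comparable local densities. Call two points *neighbors* if they share a cluster. The next lemma is proved in Appendix B.

**Lemma 2.1.** *In $O(D\log^{O(1)}N)$ time per update, one can maintain a flag with the following properties. If $W_\infty(\mu,\nu)\le r$, the flag is up. If the flag is up, every $A'\subseteq A$ has at least $|A'|/4$ neighbors in $B$, and the same holds with $A$ and $B$ exchanged.*

**Lemma 2.2.** *If $W_\infty(\mu,\nu)\le r$, then $I_r$ is routable. If the flag is up and $I_r$ is $\kappa$-feasible for an integer $\kappa\ge1$, then $W_\infty(\mu,\nu)\le(30\kappa+1)R$.*

*Proof.* If $\mathsf d(a,b)\le r$, the relays of $a$ and $b$ are adjacent and form a chain. This proves the first claim.

For the second, let $J=30\kappa+1$ and suppose $W_\infty>JR$. By Hall's theorem, some $A_0\subseteq A$ has fewer than $|A_0|$ points of $B$ within distance $JR$. For $0\le i<J$, let $a_i$ and $b_i$ count the points $x$ of $A$ and of $B$ with $iR<\mathsf d(x,A_0)\le(i+1)R$. Choose $j$ minimizing $a_j+b_j$.

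Let $S$ be the set of clusters containing a point within distance $jR$ of $A_0$. Every point within distance $jR$ of $A_0$ has all its clusters in $S$. Every point farther than $(j+1)R$ has none. Therefore

$$\partial(S)\le a_j+b_j,\qquad \mathrm{ex}(S)\ge1+\sum_{i<j}a_i+\sum_{j<i<J}b_i.$$

Neighbors are within distance $R$. So for $1\le i\le J-2$, the flag gives

$$a_{i-1}+a_i+a_{i+1}\ge(a_i+b_i)/5\ge(a_j+b_j)/5,$$

and the same bound for $b_{i-1}+b_i+b_{i+1}$. There are $5\kappa$ disjoint triples of consecutive indices on one side of $j$. Hence $\mathrm{ex}(S)\ge1+\kappa\,\partial(S)$, a contradiction. $\square$

## 3 SPARSIFYING A RELAY NETWORK

We now shrink a network $I$ that has few sources and sinks. Throughout this section, $I$ has size at most $N^2$.

### 3.1 Routers

Some relays will be marked as *landmarks*, and the others are *ordinary*. A *terminal* is a source, a sink, or a pair consisting of a landmark and one of its homes. In the last case the terminal sits at that home. Let $\tau(S)$ be the number of terminals in a hub set $S$.

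A *piece* is a set of hubs that contains every ordinary relay it meets. A *router* is a piece $U$ together with the following data.

- A set of relays that it *owns*, including all ordinary relays in $U$.
- Integers $\mathrm{vol}(u)\ge1$ for $u\in U$, such that at most $\mathrm{vol}(u)$ owned relays contain $u$.
- Numbers $M\ge\mathrm{vol}(U)$ and $w\ge16/k$. These and the values $\mathrm{vol}(u)$ are fixed when the router is created.
- A *quality* $\kappa\ge1$ and a *debt* $\sigma:U\to\mathbb R_{\ge0}$, whose total we denote by $|\sigma|$.

For $S\subseteq U$, let $\partial_U(S)$ count the owned relays that meet both $S$ and $U\setminus S$. We require

$$\tau(S)+w\,\mathrm{vol}(S)\le\kappa\,\partial_U(S)+\sigma(S)\qquad\text{whenever }\mathrm{vol}(S)\le M/2.\tag{1}$$

A *decomposition* is a family of debt-free routers that together contain all ordinary relays. Their hub sets are disjoint, and so are their sets of owned relays.

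**The sparsifier.** Given a decomposition, the network $H$ keeps the sources, sinks and landmarks of $I$ and discards the ordinary relays. Each router gets a new hub, its *center*. For each terminal at a hub $u$ of the router, we add a *spoke*: a relay consisting of $u$ and the center, both of which are homes.

**Lemma 3.1.** *If $I$ is routable, then so is $H$. If all routers have quality at most $\kappa$ and $H$ is $\lambda$-feasible, then $I$ is $\lambda(1+\kappa)$-feasible.*

*Proof.* Consider a maximal run of ordinary relays in a chain of $I$. Consecutive relays intersect, so the run lies in one router. It is preceded by the source or by a landmark. In the latter case, adjacency places a home of that landmark in the first relay of the run. Either way we obtain a terminal in the router, and the same holds at the other end of the run.

Replace the run by the spokes of these two terminals. Relays with a common home are adjacent, so the result is a chain, from which repetitions can be removed. Different chains use different terminals. Thus $H$ is routable.

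Next, let $S$ be a set of hubs of $I$. Form $S^+$ by adding the center of every router with $\mathrm{vol}(S\cap U)>M/2$. In each router, the hubs separated from the center have volume at most $M/2$. By (1), at most $\kappa\,\partial_U(S\cap U)$ of its spokes cross $S^+$. No relay has two owners, so at most $(1+\kappa)\partial(S)$ relays of $H$ cross $S^+$. Since $\mathrm{ex}(S^+)=\mathrm{ex}(S)$, the claim follows. $\square$

### 3.2 Trimming

We remove the debt of a router by routing it and cutting off the region where it gets stuck. This adapts the trimming of Saranurak & Wang (2019) and Goranci et al. (2021) to relays. The flow computation is local, as in Orecchia & Zhu (2014).

**One round.** Let $\kappa'=2(\kappa+2)$ and $h=\lceil2\kappa'DkN^\delta\rceil$. Form the following flow problem.

- Each hub $u\in U$ has an arc of capacity $2\sigma(u)$ from a super-source, and an arc of capacity $w\,\mathrm{vol}(u)$ to a super-sink.
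- Each owned relay $e$ becomes an arc $e^-\to e^+$ of capacity $\kappa'$. For every $u\in e\cap U$, there are uncapacitated arcs $u\to e^-$ and $e^+\to u$.

Run $3h+1$ phases of Dinic's blocking-flow algorithm, stopping early if the flow is maximum. The *level* of a node is its residual distance from the super-source. Hubs of level at most $3h$ have saturated sink arcs, so their total volume is at most $2|\sigma|/w$.

Choose $j\in\{3,6,\dots,3h\}$ minimizing the volume of the hubs with level in $(j-3,j]$. Let $P$ be the set of hubs of level at most $j$, and let $U'=U\setminus P$. An owned relay is *cut* if it meets both $P$ and $U'$. Let $Y$ be the set of cut relays that have a hub with level in $(j-3,j]$, and let $F$ be the set of the other cut relays.

Make all cut relays landmarks and replace $U$ by $U'$. The router keeps the owned relays that meet $U'$. Its new quality is $2\kappa'$. The old debt is erased, and every $e\in Y$ places a debt of $2\kappa'$ on each hub of $e\cap U'$.

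*Trimming* repeats this round until no debt remains.

**Lemma 3.2.** *Suppose $|\sigma|\le wM/8$. Trimming creates at most $3|\sigma|/\kappa$ landmarks and leaves a debt-free router of quality $O(\kappa)$. The removed hubs form a piece with volume at most $4|\sigma|/w$ and $O(|\sigma|)$ terminals. If $z$ hubs are initially in debt, the running time is $(|\sigma|+z)k^{O(1)}$.*

*Proof.* We first show that a round preserves (1). A relay $e\in F$ has a hub of level at most $j-3$, a hub of level greater than $j$, and none in between. So $e^-$ has level at most $j-2$, and $e^+$ has level at least $j$. No residual arc increases the level by more than one. It follows that $e^-\to e^+$ is saturated, that no flow enters $e^-$ from $U'$, and that no flow goes from $e^+$ to $P$. Thus $e$ carries exactly $\kappa'$ units from $P$ to $U'$.

Let $S\subseteq U'$ have volume at most $M/2$. Let $f$ and $y$ count the relays $e$ of $F$ and of $Y$ with $e\cap U'\subseteq S$. Then $\partial_U(S)=\partial_{U'}(S)+f+y$. All source arcs into $U'$ are saturated, so flow conservation on $S$ gives

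$$2\sigma(S)\le w\,\mathrm{vol}(S)+\kappa'\big(\partial_{U'}(S)+y-f\big).$$

The round adds at most $2\partial_U(S)$ terminals to $S$. By (1), the new number of terminals $\tau'(S)$ satisfies

$$
\begin{aligned}
\tau'(S)+w\,\mathrm{vol}(S)&\le\tfrac{\kappa'}2\big(\partial_{U'}(S)+f+y\big)+\sigma(S)\\
&\le\tfrac12w\,\mathrm{vol}(S)+\kappa'\big(\partial_{U'}(S)+y\big).
\end{aligned}
$$

This implies (1) with the new quality and debt.

By the choice of $j$, we have $|Y|\le2|\sigma|/(wh)\le k|\sigma|/h$. The new debt therefore totals at most $2\kappa'D|Y|\le|\sigma|N^{-\delta}$. It is either zero or at least one. So there are $O(1/\delta)$ rounds, with an absolute hidden constant, and the final quality is $O(\kappa)$.

Conservation on $P$ gives $\kappa'|F|\le2|\sigma|+\kappa'|Y|$. Hence the round cuts at most $3|\sigma|/\kappa'\le1.5|\sigma|/\kappa$ relays. Also $\mathrm{vol}(P)\le2|\sigma|/w\le M/2$. So (1), applied before the round, gives $\tau(P)\le2.5|\sigma|$, and the round adds at most $3|\sigma|$ terminals. The debt decreases geometrically, and summing over the rounds gives the stated bounds. The removed hubs form a piece because every cut relay is a landmark.

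A Dinic phase needs to expand only hubs whose sink arcs are saturated. Apart from the source arcs, it therefore explores $O(D|\sigma|/w)$ arcs. With dynamic trees (Sleator & Tarjan (1983)), it takes time nearly linear in the number of explored arcs. Since $h=k^{O(1)}$, the time bound follows. $\square$

### 3.3 Multi-Level Clustering

Let $U$ be a piece. Discard its hubs that lie in no ordinary relay. Let $\mathrm{vol}(u)$ be the number of ordinary relays containing $u$, and let $M=\mathrm{vol}(U)$. Suppose each ordinary relay $e$ has a length $\pi(e)>0$. The distance between two hubs is the least total length of a walk of ordinary relays between them. In particular, $e$ has diameter at most $\pi(e)$.

We partition $U$ in rounds $j=1,2,\dots$. Put $r_j=4^{-j}$ and $n_j=2^{2^j}$. In round $j$:

1. Draw $n_j$ *pivots* independently, choosing $u$ with probability $\mathrm{vol}(u)/M$.
2. Draw a radius $\rho_j$ uniformly from $[r_j,2r_j]$.
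3. Assign each unassigned hub to the first pivot within distance $\rho_j$, if there is one.

In the first round with $n_j\ge M$, we instead use all hubs as pivots, in random order, and then stop. The hubs assigned to one pivot in one round form a *part*. Each round follows Calinescu et al. (2001). The doubly exponential schedule is in the spirit of Seymour (1995).

Let $P(v)$ be the part containing $v$. Call a relay *cut* if it meets two parts, and define

$$Z=\sum_{e\text{ cut}}\ \sum_{v\text{ a home of }e}\Big(\frac{\mathrm{vol}(P(v))}M\Big)^{\delta}.$$

**Lemma 3.3.** *Every part has diameter at most $1$, and $\mathbb E[Z]\le C\sum_e\pi(e)$, where $C=\mathrm{poly}(1/\delta)\ge1$. The expected running time is $O(M\log^{O(1)}N)$.*

*Proof.* A part created in round $j$ has diameter at most $4r_j\le1$.

Fix a relay $e$ and a home $v$ of $e$. Let $E_j$ be the event that some ball of round $j$ meets $e$ and the first such ball does not contain $e$. Sort the pivots of the round by distance to $e$, breaking ties randomly. For the $i$-th closest pivot to cause $E_j$, it must precede the $i-1$ closer ones, and $\rho_j$ must lie in an interval of length $\pi(e)$. Hence

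$$\Pr[E_j]\le\frac{\pi(e)}{r_j}\sum_{i\le n_j}\frac1i\le\pi(e)\,4^j(1+2^j).$$

Suppose $e$ is cut, and let $j$ be the first round in which one of its hubs is assigned. Then $E_j$ occurs. Moreover, $P(v)$ lies in the ball of radius $4r_j=r_{j-1}$ around $v$. Let $xM$ be the volume of that ball.

If $j>1$, this ball contains no pivot of round $j-1$, since otherwise $v$ would already have been assigned. That event has probability $(1-x)^{n_{j-1}}$ and is independent of $E_j$. For every $x\in[0,1]$,

$$x^\delta(1-x)^{n_{j-1}}\le n_{j-1}^{-\delta}.$$

With the convention $n_0=1$, the pair $(e,v)$ therefore contributes at most

$$\pi(e)\sum_{j\ge1}4^j(1+2^j)\,n_{j-1}^{-\delta}=\mathrm{poly}(1/\delta)\,\pi(e)$$

to $\mathbb E[Z]$.

To implement a round, run Dijkstra's algorithm on the hub–relay incidence graph from each pivot in turn. As in Cohen (1997), scan a node only if the pivot is strictly closer to it than all earlier pivots of the round. Each node is scanned $O(\log N)$ times in expectation, and there are $O(\log\log N)$ rounds. $\square$

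### 3.4 Decomposing a Piece

Let $U$, $\mathrm{vol}$ and $M$ be as in Section 3.3. Define the *weight* of the piece as $\omega=\tau(U)+M/k$. If $\omega\ge M$, make all its ordinary relays landmarks and stop. Otherwise we try to embed an expander in the piece, using multiplicative weights as in Garg & Könemann (2007).

**The test.** Let $G^*$ be a multigraph whose nodes are the $M$ incidences $(u,e)$ between hubs and ordinary relays. We require that its maximum degree be at most an absolute constant $d_0$, and that every set of $s\le M/2$ nodes have at least $s$ boundary edges. Such a graph is obtained from Gabber & Galil (1981) by merging nodes and duplicating edges.

Apply (O) to the incidence graph, with lengths scaled and rounded to integers. This gives a constant $\alpha=2^{\mathrm{poly}(1/\delta)}$ and the following operation under changing relay lengths: given two hubs, either return a walk of length at most $\alpha$ between them, with no repeated relay, or certify that their distance exceeds $2$. Set

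$$\gamma=1-\frac1{32d_0},\qquad\beta=\frac{1-\gamma^\delta}{12C},\qquad\eta=\frac{\beta\omega}{\alpha d_0M}\le1,\qquad T=\lceil\log_2M\rceil+1.$$

Every ordinary relay starts with price $p(e)=1$. We run up to $T$ phases. In a phase that begins with total price $\Pi$, the length of $e$ is

$$\pi(e)=\beta\omega\Big(\frac{p(e)}\Pi+\frac1M\Big).$$

For each edge of $G^*$, apply the operation to the hubs of its two endpoints. If a walk is returned, multiply the prices along it by $1+\eta$. Otherwise the edge *fails* in this phase. There are two outcomes.

- **Split.** Some phase has more than $M/32$ failures. Stop at the end of that phase, and apply Lemma 3.3 with the current lengths, repeating until $Z\le6C\beta\omega$. Make the cut relays landmarks and recurse on the parts.
- **Accept.** No phase has more than $M/32$ failures. Make $U$ a router that owns its ordinary relays, with $w=16\omega/M$ and $\kappa=2w/\eta=32\alpha d_0/\beta$. Every terminal places a debt of $1$ on its hub. Every failure places a debt of $w/T$ on the hub of each endpoint. Trim the router and recurse on the removed piece.

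**Lemma 3.4.** *The procedure places all remaining ordinary relays of $U$ in debt-free routers of quality $O(1)$. It creates at most $\omega M^\delta$ landmarks and takes $Mk^{O(1)}$ expected time.*

*Proof.* A returned walk has price at most $\alpha\Pi/(\beta\omega)$, so it raises the total price by at most $\Pi/(d_0M)$. The total price therefore at most doubles in a phase, and $\sum_e\pi(e)\le3\beta\omega$ throughout.

We bound the number of landmarks by induction on $M$. The case $\omega\ge M$ is immediate.

*Split.* By Lemma 3.3 and Markov's inequality, each trial succeeds with probability at least $1/2$. Lengths only increase within a phase, so the endpoints of every failed edge of the last phase are at distance greater than $2$. Each part thus misses an endpoint of more than $M/32$ edges of $G^*$, and has volume at most $\gamma M$.

Every part has volume at least one, so at most $ZM^\delta$ relays are cut. By induction, the recursive calls create at most $\omega(\gamma M)^\delta+ZM^\delta$ landmarks, where the second term accounts for the new terminals. The total is at most

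$$(\gamma^\delta\omega+2Z)M^\delta\le(\gamma^\delta+12C\beta)\,\omega M^\delta=\omega M^\delta.$$

*Accept.* The final total price is at most $2^TM\le4^T$. Since $1+\eta\ge2^\eta$, each relay lies on at most $2T/\eta$ returned walks.

Let $\mathrm{vol}(S)\le M/2$. Over all phases, edges of $G^*$ leaving $S$ are tried at least $T\,\mathrm{vol}(S)$ times. At most $(2T/\eta)\partial_U(S)$ of these attempts return a walk. Each of the others places a debt of $w/T$ in $S$. Multiplying by $w/T$ and adding the debt of the terminals gives (1).

The total debt is at most $\omega+2wM/32=2\omega=wM/8$, so Lemma 3.2 applies. Trimming creates at most $6\omega/\kappa\le\beta\omega$ landmarks. The removed piece has volume at most $M/2$ and weight at most $(1+2\beta)\omega$. By induction, the total number of landmarks is at most

$$\beta\omega+(1+2\beta)\omega(M/2)^\delta\le(3\beta+2^{-\delta})\,\omega M^\delta\le\omega M^\delta.$$

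*Running time.* Every relay has length at least $\beta\omega/M\ge\beta/k$, so each returned walk has $O(k)$ relays. The ratio of any two lengths is at most $3M$, and a price change causes $O(D)$ updates to (O). The test therefore takes $Mk^{O(1)}$ time, and so does trimming. Recursive calls have disjoint hub sets and volume at most $\gamma M$, so the recursion has depth $O(\log N)$. $\square$

### 3.5 Processing a Batch

Initially we apply Lemma 3.4 to the whole network. A batch of updates is handled as follows.

1. Every inserted relay becomes a landmark with no owner.
2. Every new terminal in a router places a debt of $1$ on its hub.
3. When an owned relay is deleted, it places a debt of $\kappa$ on each of its hubs in the owning router, where $\kappa$ is the quality of that router.

These rules preserve (1), and deleting a terminal cannot violate it. Now consider each router in debt. If $|\sigma|\le wM/8$, trim it and apply Lemma 3.4 to the removed piece. Otherwise dissolve it and apply Lemma 3.4 to all its hubs. Finally, update the affected spokes.

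**Lemma 3.5.** *Let $I$ have size $m$, with $s$ sources and sinks in total. In $mk^{O(1)}$ expected time, one can build a sparsifier $H$ of size $N^{O(\delta)}(s+m/k)$. It can be maintained under $L$ batches with all routers of quality $O(1)$. A batch of $g$ updates takes $gk^{O(1)}$ expected time and causes at most $gN^{O(\delta)}$ updates to $H$.*

*Proof.* The initial volume is at most $Dm\le N^3$, so the first claim follows from Lemma 3.4. A router is trimmed at most $L+1$ times, so its quality remains $O(1)$. A batch therefore creates $O(Dg)$ debt in total.

We claim that a router with debt $|\sigma|$ releases a piece of volume $O(k|\sigma|)$ and weight $O(|\sigma|)$. If the router is trimmed, this is Lemma 3.2.

If it is dissolved, then $|\sigma|>2\omega$, where $\omega$ is its weight at creation. Its volume is at most $M\le k\omega$. It began with at most $\omega$ terminals. Each earlier trimming started with debt at most $2\omega$, so that trimming and the batch that caused it added $O(\omega)$ terminals. The current batch added at most $|\sigma|$. This proves the claim.

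Only the inserted and deleted objects, the new landmarks, and the terminals of released pieces cause changes in $H$. Lemmas 3.2 and 3.4 now give both bounds. $\square$

## 4 DYNAMIC ALGORITHMS

Lemma 3.5 is useful only when there are few sources and sinks. We first remove most of them and then iterate the two reductions.

**Removing sources and sinks.** Suppose at most $g$ further updates will be made to $I$. Using (F), compute a largest family of relay-disjoint walks that join distinct sources to distinct sinks. Call these sources and sinks *served*. As in Gupta & Peng (2013), we keep this solution until the next rebuild.

The *residual network* $I'$ has the relays of $I$ and the unserved sources and sinks. For each walk, it also has a *link*: a relay consisting of the end hubs of the walk, which are its homes. When an update deletes the source, the sink or a relay of a walk, we discard that walk and its link. Each update to $I$ thus causes at most four updates to $I'$.

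**Lemma 4.1.** *If more than $g$ sources or more than $g$ sinks are initially unserved, then no sequence of at most $g$ updates makes $I$ routable. Moreover, at all times, if $I$ is routable then so is $I'$, and if $I'$ is $\lambda$-feasible then $I$ is $(2\lambda+1)$-feasible.*

*Proof.* Suppose $I$ is routable after at most $g$ updates. The chains that involve no inserted object are walks in the initial network. Each initial source that they miss was deleted, or has a chain with an inserted relay or sink. So they miss at most $g$ sources, and symmetrically at most $g$ sinks. This proves the first claim.

Now let $I$ be routable. From an unserved source, follow its chain to a sink. If that sink is served, cross the link to the source of its walk, and continue along the chain of that source. Chains and links form two matchings between sources and sinks. Hence these sequences are disjoint and pair the unserved sources with the unserved sinks. A link shares a home with the relays next to it, so the sequences are chains of $I'$.

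Finally, at most $\partial(S)$ of the walks have exactly one end in a hub set $S$. So at most $2\partial(S)$ relays of $I'$ cross $S$, and $\mathrm{ex}(S)$ differs between $I$ and $I'$ by at most $\partial(S)$. $\square$

A *reducer with budget $g$* forms $I'$ and applies Lemma 3.5 to it. It *gives up* if the first claim of Lemma 4.1 applies. Otherwise, for some $\Gamma=N^{O(\delta)}$, it has the following properties over at most $L$ batches with at most $g$ updates in total.

- If it is built on a network of size $m$, its output always has size at most $\Gamma(m/k+g)$.
- It multiplies the size of a batch by at most $\Gamma$.
- A routable input gives a routable output.
- If its output is $\lambda$-feasible, where $\lambda\ge1$, its input is $O(\lambda)$-feasible.

We choose the constant $c$ in $\delta=c/L^2$ so that $(2\Gamma)^L\le k$.

**The schedule.** We use nested batches with rollback, as in Nanongkai et al. (2017). For $0\le i\le L$, let $\ell_i=k^{L-i}$. After $t$ updates, let $t_i$ be the largest multiple of $\ell_i$ not exceeding $t$. For $i\ge1$, let $\mathcal B_i$ be the batch of updates made in $(t_{i-1},t_i]$. The state of the data structure is the result of the following stages.

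- *Stage $0$.* Let $I^0$ be the input network at time $t_0$. Build a reducer on it with budget $\ell_0$, and call its output $I^1$.
- *Stage $i$, for $1\le i<L$.* Apply $\mathcal B_i$ to $I^0$ and pass the changes through the existing reducers to $I^i$. Build a reducer on $I^i$ with budget $\Gamma^i\ell_i$, and call its output $I^{i+1}$.
- *Stage $L$.* Pass $\mathcal B_L$ through all reducers. Using (F), accept if and only if relay-disjoint walks can serve all sources and sinks of $I^L$.

If a reducer gives up, we skip the later stages and reject. When an update arrives, let $i$ be the smallest index for which $t_i$ changes. We undo stages $L,\dots,i$, using a log of memory writes, and execute stages $i,\dots,L$ again.

**Theorem 4.2.** *There is a $\kappa=2^{\mathrm{poly}(L)}$ such that, on an initially empty dynamic relay network of size at most $N$, the algorithm accepts whenever the network is routable and accepts only if it is $\kappa$-feasible. The expected amortized update time is $N^{O(1/L)}$, against an adaptive adversary.*

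*Proof.* In any state, the reducer on $I^i$ has received at most $L$ batches. They originate from $t-t_i<\ell_i$ updates, so its budget is respected.

Suppose the input is routable. Passing all batches through the reducers then makes each $I^i$ routable. By Lemma 4.1 no reducer can have given up, and stage $L$ accepts. Conversely, if stage $L$ accepts, then $I^L$ is $1$-feasible. Each reducer loses a factor $2^{\mathrm{poly}(L)}$, so $I^0$ is $\kappa$-feasible.

By induction, $I^i$ has size at most $(2\Gamma)^ik\ell_i$. This holds for $i=0$, and the inductive step is

$$\Gamma\big((2\Gamma)^i\ell_i+\Gamma^i\ell_i\big)\le(2\Gamma)^{i+1}k\ell_{i+1}.$$

In particular, the size is at most $k^2\ell_i\le N^2$, as Section 3 requires. The batch $\mathcal B_i$ has at most $k\ell_i$ updates, and the reducers enlarge it by a factor of at most $k$. So stage $i$, together with its rollback, takes $\ell_ik^{O(1)}$ expected time. It is executed at most once every $\ell_i$ updates.

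Randomness is used only in Lemma 3.3. Every trial uses fresh random bits, has the stated guarantees on any input, and is checked before it is used. The answers are therefore always correct, and the time bound holds for adaptively chosen updates. $\square$

*Proof of Theorem 1.1.* Take $L=\Theta(1/\varepsilon)$ large enough. For each $r=2^j$ with $0\le j\le\lceil\log_2\Delta\rceil$, maintain the flag of Lemma 2.1 and run Theorem 4.2 on $I_r$. An update to $A$ and $B$ causes four updates to each network. Counters on $X$ detect the case $A=B$, in which we report zero.

Otherwise, let $r$ be the smallest threshold for which the flag is up and $I_r$ is accepted. By Lemmas 2.1 and 2.2, such a threshold exists and

$$r/2\le W_\infty(\mu,\nu)\le4q(30\lceil\kappa\rceil+1)\,r.\qquad\square$$

*Proof of Theorem 1.2.* Set $N=3m$. Regard the vertices as hubs and each edge as a relay whose endpoints are both homes. For each power of two $f\le m$, maintain a network with $f$ sources at $s$ and $f$ sinks at $t$. Building these networks by insertions is the preprocessing.

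Let $\lambda$ be the maximum flow value. The network for $f$ is routable if $\lambda\ge f$. By the max-flow min-cut theorem, it is $\kappa$-feasible only if $\lambda\ge f/\kappa$. If no network is accepted, then $\lambda=0$. Otherwise the largest accepted $f$ satisfies $f/\kappa\le\lambda<2f$. $\square$

## REFERENCES

P. K. Agarwal, O. Chubet, S. Raghvendra, and K. Yao. A scalable constant-factor approximation algorithm for $W_p$ optimal transport. 2026.

P. K. Agarwal and R. Sharathkumar. Approximation algorithms for bipartite matching with metric and geometric costs. In *Proc. STOC*, 2014.

A. Andoni, M. Paez, K. Singal, and T. Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.

B. Awerbuch and D. Peleg. Sparse partitions. In *Proc. FOCS*, 1990.

J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proc. FOCS*, 2023.

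G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In *Proc. SODA*, 2001.

M. Charikar. Similarity estimation techniques from rounding algorithms. In *Proc. STOC*, 2002.

L. Chen, G. Goranci, M. Henzinger, R. Peng, and T. Saranurak. Fast dynamic cuts, distances and effective resistances via vertex sparsifiers. In *Proc. FOCS*, 2020.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.

J. Chuzhoy. On vertex sparsifiers with Steiner nodes. In *Proc. STOC*, 2012.

E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.*, 1997.

O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 1981.

N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 2007.

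G. Goranci, M. Henzinger, P. Kiss, A. Momeni, and G. Zuzic. Dynamic hierarchical $j$-tree decomposition and its applications. In *Proc. SODA*, 2026.

G. Goranci, P. Kiss, N. Patel, M. P. Seybold, E. Szilagyi, and D. W. Zheng. Fully dynamic Euclidean bi-chromatic matching in sublinear update time. In *Proc. ICML*, 2025.

G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *Proc. SODA*, 2021.

M. Gupta and R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. In *Proc. FOCS*, 2013.

B. Haeupler, Y. Long, and T. Saranurak. Dynamic deterministic constant-approximate distance oracles with $n^\epsilon$ worst-case update time. In *Proc. FOCS*, 2024.

N. Lahn, S. Raghvendra, E. Saarinen, and P. Shirzadian. Scalable approximation algorithms for $p$-Wasserstein distance and its variants. In *Proc. ICML*, 2025.

T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 1999.

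D. Nanongkai, T. Saranurak, and C. Wulff-Nilsen. Dynamic minimum spanning forest with subpolynomial worst-case update time. In *Proc. FOCS*, 2017.

L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. In *Proc. SODA*, 2014.

T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. In *Proc. SODA*, 2019.

S. Sawlani and J. Wang. Near-optimal fully dynamic densest subgraph. In *Proc. STOC*, 2020.

P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 1995.

D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.*, 1983.

## A THE $W_1$-DISTANCE

For $p=1$ no sparsifier is needed. We combine the schedule of Section 4 with repeated partial matching, an idea used statically by Agarwal & Sharathkumar (2014).

*Proof of Theorem 1.3.* By the triangle inequality, the minimum total length of a perfect matching depends only on the signed multiset $A-B$. We may therefore treat the deletion of $(a,b)$ as the insertion of a source at $b$ and a sink at $a$.

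Let $\mathsf d'(a,b)$ be zero if $a=b$. Otherwise, let it be the least value $4qr$ over the thresholds $r=2^j$ at which $a$ and $b$ share a cluster. Then $\mathsf d\le\mathsf d'\le8q\,\mathsf d$. As in the directed spanner of Agarwal et al. (2026), one node per cluster and per location represents these costs with $O(D\log\Delta)$ arcs per point.

Stage $0$ starts with the points present at time $t_0$. Stage $i\ge1$ starts with the points left unmatched by stage $i-1$, together with $\mathcal B_i$. Using (F), stage $i$ computes a matching of least $\mathsf d'$-cost $c_i$ among those leaving at most $\ell_i-1$ sources unmatched. It handles $O(k\ell_i)$ points once every $\ell_i$ updates, which gives the time bound.

Let $z_i$ be the optimal $\mathsf d$-cost of a perfect matching on the points of stage $i$ together with $\mathcal B_{i+1},\dots,\mathcal B_L$, and put $z_{L+1}=0$. Then $z_0=|A|\,W_1(\mu,\nu)$. The triangle inequality gives $|z_i-z_{i+1}|\le c_i$.

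The later batches contain at most $\ell_i-1$ sinks. Restricting the optimal matching to the points of stage $i$ therefore shows that $c_i\le8qz_i$. Hence $z_i\le(1+8q)^iz_0$, and

$$z_0\le\sum_{i=0}^Lc_i\le(1+8q)^{L+1}z_0.$$

We report $\sum_ic_i/|A|$. $\square$

## B OMITTED PROOF FROM SECTION 2

We use a locally balanced assignment, in the manner of Sawlani & Wang (2020).

*Proof of Lemma 2.1.* We describe one direction and run a symmetric structure for the other. Let $K=\lceil\log_2N\rceil$. Each point of $A$ owns $K$ tokens. A token either sits on a neighbor of its owner in $B$ or is *parked*. The *load* of a point of $B$ is the number of tokens on it, and is at most $4K$. The *height* of a token is the load of its host, or $4K+1$ if it is parked. We maintain the following invariant:

> A token's height is at most one more than the load of any neighbor of its owner in $B$.

The flag is up when neither structure has a parked token. In that case, the $K|A'|$ tokens of $A'$ occupy at least $|A'|/4$ neighbors.

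Now suppose that $W_\infty\le r$, and fix a perfect matching between neighbors. Let $B_\ell$ be the set of points with load at least $\ell$. For $\ell\ge2K$, the tokens on $B_\ell$ have at least $2|B_\ell|$ owners. The partners of these owners lie in $B_{\ell-1}$, so $|B_{\ell-1}|\ge2|B_\ell|$. A parked token would force $B_{4K}\neq\emptyset$, and hence $|B_{2K}|\ge2^{2K}>N$. So no token is parked.

*Adding a token.* Place it on a least loaded neighbor of its owner, or park it if no neighbor has load below $4K$. When the load of $b$ rises from $\ell$ to $\ell+1$, only tokens on $b$ can violate the invariant. If one does, its owner has a neighbor of load $\ell-1$, and we move the token there. This restores the load of $b$. We repeat at the new host, whose load is smaller, so there are at most $4K$ steps.

*Removing a token.* When the load of $b$ falls from $\ell$ to $\ell-1$, any violating token has height $\ell+1$ and is owned by a neighbor of $b$. If there is one, move it to $b$, which restores the load of $b$. We repeat at its former host, if it had one. That host has a larger load, so again there are at most $4K$ steps.

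*Updating points.* A point of $A$ is inserted or deleted by adding or removing its tokens. A point of $B$ is deleted by discarding it and adding its tokens again. A point of $B$ is inserted with $4K$ ownerless tokens, which are then removed one at a time.

Each cluster keeps its points of $B$ in a heap ordered by load, and the tokens of its points of $A$ in a heap ordered by height. A step changes $O(K)$ heights and takes $O(DK)$ heap operations. An update takes $O(K^2)$ steps, which proves the time bound. $\square$
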